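# Start-End Scores for Partial Parsing: What a Linear Kernel Can Recognize, and at What Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which phrase structures a filtering-ranking recognizer can output when a phrase is scored by a start term plus an end term, as happens with a linear kernel on boundary, length and count features. A structure can be output exactly when every embedded phrase shares a boundary with its parent. For sentences of $n$ words, the weights needed for unit margin have size $n^{(1/2+o(1))\log_2 n}$ in the worst case, and $n^{\Theta(\log n/\log\log n)}$ for almost all binary parses. No start-end filter improves these bounds. As a consequence, the FR-Perceptron can make $n^{(1+o(1))\log_2 n}$ mistakes on a single separable sentence. One additional feature, the squared length of the phrase, makes every structure recognizable with polynomial weights.

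**Keywords:** Perceptrons, Partial Parsing, Structure Recognition, Margin, Random Binary Trees

## 1. Introduction

Many parsers give a score to each candidate phrase and return the non-overlapping set of phrases with the largest total. Much of the information used in the score is collected around the two boundaries of the phrase. This is true of the filtering-ranking architecture of Carreras, Màrquez and Castro (2005), and also of later neural parsers (Stern, Andreas, & Klein, 2017).

The usual analysis of such systems assumes that the training set is separable with some margin, and bounds the number of mistakes in terms of it (Collins, 2002). It does not say which structures are separable, or how small the margin must be. Carreras et al. remark that a linear kernel performed very poorly in clause identification, and that degrees above two gave no significant gain over degree two. This suggests a question: *with complete freedom to design the boundary features and the filter, which structures can a linear ranker output, and with what margin?*

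In this paper we answer the question for one phrase type, which is the setting of their clause task. The structures that can be output are those in which each phrase shares a boundary with its parent (Theorem 1). In particular, all full binary parses can be output.

The main contribution concerns the size of the weights. We find the worst case, including the leading constant in the exponent (Theorem 2). We also show that superpolynomial weights are typical, and find the order of the exponent for a uniformly random parse (Theorem 3). To our knowledge, neither quantity has been studied before.

Section 2 formalizes the problem. Section 3 constructs scores, and Section 4 proves the matching lower bounds. Section 5 draws the consequences for learning and discusses related work. Logarithms are in base 2.

## 2. Phrase Recognition with Additive Scores

### 2.1. Formalization

In a sentence of $n$ words, word $i$ has a *start mark* at position $2i-1$ and an *end mark* at position $2i$. A *phrase* $(s,e)$ joins a start mark to a later end mark. Phrases $(s,e)$ and $(s',e')$ *cross* if $s<s'<e<e'$. A *solution* $y$ is a set of pairwise non-crossing phrases. We view it as a graph on its set of marks $V(y)$. For a function $f$ on marks, we write $f(s,e)=f(s)+f(e)$, $f(y)=\sum_{p\in y}f(p)$, and $\|f\|$ for the largest absolute value of $f$ on a mark.

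LEMMA 1. *Every solution is an acyclic graph.*

*Proof.* Let $(s,e)$ be a shortest phrase in a cycle. Its neighbors $(s',e)$ and $(s,e')$ in the cycle satisfy $s'<s<e<e'$, so they cross. □

Thus a solution on a set $V$ of marks has at most $|V|-1$ phrases, with equality exactly when it connects $V$. In that case we call it *spanning*. The spanning solutions on all $2n$ marks are the *full binary parses*.

The *parent* of a phrase of $y$ is the smallest other phrase of $y$ containing it, if there is one.

DEFINITION 1. *A solution is anchored if every phrase that has a parent shares a mark with it. A tree is an anchored solution with a single maximal phrase, its root.*

In a tree, a phrase has at most one *left child* (same start) and one *right child* (same end). The marks of the root are *outer*. Every other phrase introduces one new, *inner* mark, so a tree is spanning on its marks.

A *path* is a sequence $U=(p_0,\dots,p_\ell)$ in which each phrase is a child of the previous one. Its *steps* $p_1,\dots,p_\ell$ have direction $\mathsf L$ or $\mathsf R$, and a *run* is a maximal block of steps with equal direction. Its marks are $s_0<\dots<s_a<e_b<\dots<e_0$. An $\mathsf R$ step advances the start and an $\mathsf L$ step advances the end.

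Non-crossing phrases on these marks are nested. Hence the spanning solutions on $V(U)$ are the *shuffles* of $U$, obtained by interleaving its $\mathsf L$ steps and its $\mathsf R$ steps in any way, and every solution on $V(U)$ extends to a shuffle.

Given a function $\sigma$ on marks, the *drop* of a phrase $v$ is $\Delta_v=\sigma(\text{parent of }v)-\sigma(v)$. Exchanging two adjacent steps of opposite directions changes just one phrase. Therefore every shuffle $\pi$ satisfies

$$\sigma(U)-\sigma(\pi)=\sum(\Delta_v-\Delta_u),\tag{1}$$

where the sum is over the pairs of steps such that $u$ precedes $v$ in $U$ and follows it in $\pi$.

### 2.2. Realizing a Solution – The Model

A start-end filter selects a set $F$ of marks, and the ranker returns the best solution on $F$. Consider features that describe windows around the boundaries, the length of the phrase, or counts of words and tags inside it. Lengths and counts are differences of prefix sums. So a linear kernel on these features gives a score of the form $\sigma(s)+\sigma(e)$. We allow every such score.

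DEFINITION 2. *A pair $(F,\sigma)$ realizes $y$ if $V(y)\subseteq F$ and $\sigma(y)\ge\sigma(z)+1$ for every solution $z\ne y$ on $F$. The weight $W(y)$ is the least $\|\sigma\|$ over all realizations.*

By rescaling, $y$ is realizable exactly when it is the unique optimum for some filter and score.

LEMMA 2. *Every realizable solution is anchored.*

*Proof.* Suppose that $(s',e')$ has parent $(s,e)$ with $s<s'<e'<e$. A phrase crossing $(s,e')$ either crosses one of these two phrases or is nested strictly between them. So $(s,e')$, which is not in $y$, can be added to $y$. The same holds for $(s',e)$. Both pass the filter, so both have negative score. The phrases $(s,e)$ and $(s',e')$ can be deleted, so both have positive score. But the two pairs have the same total score. □

For example, the sentence that illustrates clause identification in Carreras et al. has the shape `( ( … ) and ( … ) . )`, which is not anchored.

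## 3. Building Scores

### 3.1. Costs and Gluing

Throughout this section, $\eta=1/(2n)$.

DEFINITION 3. *A cost for a tree $T$ is a function $h$ on $V(T)$ that is $0$ on the outer marks, is at least $1$ on the inner marks, and satisfies $h(z)\ge h(T)+\eta$ for every spanning $z\neq T$ on $V(T)$.*

LEMMA 3. *A tree with a cost $h$ has weight $O(n^2(1+\|h\|))$. If all the trees of an anchored solution have weight at most $W_0$, where $W_0\ge 1$, then the solution is realized with weight $O(nW_0)$ and no filtering.*

*Proof.* For the first claim take $F=V(T)$ and $\sigma(s,e)=(h(T)+1-h(s,e))/\eta$. Spanning competitors lose at least $1$ by Definition 3. Any other competitor has fewer phrases than $T$, and loses at least $1/\eta$.

For the second claim, number the trees from left to right. In tree $c$, add $3cW_0$ to the start marks and subtract it from the end marks. Give unused marks the value $-(3n+2)W_0$. Scores within a tree do not change, and every other phrase has score at most $-1$. □

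We build costs recursively. For a non-root phrase $q$ of $T$, let $T_q$ be its subtree and let $T_q^+$ be $T_q$ together with the parent of $q$. The inner marks of $T_q^+$ form a set $N_q$ of $|T_q|$ consecutive marks of $T$.

Let $U\subseteq T$ contain the root and be closed under taking parents. Let $Q$ be the set of phrases outside $U$ whose parents are in $U$. Then $V(U)$ and the sets $N_q$, $q\in Q$, partition $V(T)$. Given a cost $h_q$ for each $T_q^+$, extend it by zero and put $H=\sum_q h_q$.

For a spanning $z$ on $V(T)$, let $z_U$ consist of its phrases with both marks in $V(U)$, and put

$$t=|U|-|z_U|\ge0,\qquad D=H(z)-H(T).$$

Define $z_q$ from the phrases of $z$ that touch $N_q$, as follows. Move each mark left of $N_q$ to the start of the parent of $q$, and each mark right of $N_q$ to the end of that parent. Then delete duplicates and add the parent.

LEMMA 4.

1. *Each $z_q$ is spanning on $V(T_q^+)$, and $D\ge t+\sum_q\big(h_q(z_q)-h_q(T_q^+)\big)$. Either $D=0$ or $D\ge\eta$.*
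2. *Let $g\ge0$ be a function on $V(T)$ that restricts to a cost for $U$, and let $h=g+\Lambda H$ with $\Lambda\ge1$. If $h(z)\ge h(T)+\eta$ whenever $D>0$, then $h$ is a cost for $T$.*

*Proof.* Moving the marks is weakly monotone, so it creates no crossing. Every mark of $N_q$ is connected in $z$ to the outside of $N_q$. Hence $z_q$ is spanning, and exactly $|N_q|$ of its phrases come from $z$.

In $z$, exactly $t+\sum_q|N_q|$ phrases touch some $N_q$. So the total number of deleted duplicates is $t$ plus the number of phrases that touch two of these sets. Now $D$ equals $\sum_q(h_q(z_q)-h_q(T_q^+))$ plus the costs of the duplicates, each of which is at least $1$. This proves part 1.

For part 2 it remains to treat $D=0$. Then $z_U$ is spanning on $V(U)$, no phrase touches two sets $N_q$, and $z_q=T_q^+$ for all $q$. Suppose that $q$ is a left child with start $s$. Since $z_q=T_q^+$, every phrase of $z$ leaving $N_q$ goes to a start $s'\le s$. If $s'<s$, it crosses the phrases of $z_U$ at $s$, and there is at least one of those. So $s'=s$. Right children are symmetric.

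Therefore $z\setminus z_U=T\setminus U$, and $h(z)-h(T)=g(z_U)-g(U)$. This is at least $\eta$ unless $z=T$. □

When $U$ is a path, we specify $g$ on $V(U)$ by *increments* $d_1,\dots,d_\ell$. It is zero on the outer marks, and $g(p_r)=d_1+\dots+d_r$. By (1) with $\sigma=-g$, this is a cost for $U$ provided that $d_1\ge1$ and $d_{r+1}\ge d_r+\eta$.

### 3.2. Arbitrary Trees

LEMMA 5. *Every tree has a cost with $\|h\|\le 2^{\frac12\log^2n+O(\log n)}$.*

*Proof.* Let $U$ be the path from the root to a leaf that always takes a child with the largest subtree. Use increments $d_r=1+r\eta\le2$.

If $q\in Q$ is a left child with start $s_i$, then $N_q$ lies between $s_i$ and $s_{i+1}$. Put $g_q=g(s_i)$, and let $g$ be $g_q$ on the starts of $N_q$ and $0$ on its ends. Treat right children symmetrically. Every phrase of $T_q$ then has $g$-value $g_q$.

Let $z$ be spanning. We claim that every phrase of $z$ touching $N_q$ has $g$-value at least $g_q-2t$. Take $q$ as above. The claim is clear if the phrase starts at $s_i$ or in $N_q$. Otherwise it ends in $N_q$ and starts in $[s_k,s_{k+1})$ for some $k<i$. The marks $s_{k+1},\dots,s_i$ lie under this phrase, so they are isolated in $z_U$ and $t\ge i-k$. The phrase therefore has value at least $g(s_k)\ge g_q-2t$.

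Root the graph $z$ at $s_0$. The phrases that join the marks of $\bigcup N_q$ to their predecessors are distinct and lie outside $z_U$, and the claim applies to each. Also, $z_U$ extends to a shuffle by adding $t$ phrases of value at most $2\ell$, so $g(z_U)\ge g(U)-2\ell t$. Altogether,

$$g(z)\ge g(T)-2t\Big(\ell+\sum_q|N_q|\Big)=g(T)-2t(|T|-1).$$

Since $D\ge t$, the function $h=g+2|T|H$ satisfies $h(z)-h(T)\ge D$. By Lemma 4 it is a cost.

If $T$ has $N\ge 1$ inner marks, each $T_q^+$ has at most $N/2$, and $\|h\|\le8N\max(1,\max_q\|h_q\|)$. By induction,

$$\log\|h\|\le\sum_{0\le i\le\log N}(3+\log N-i)\le\tfrac12\log^2n+O(\log n).\qquad□$$

Lemmas 2, 3 and 5 give the characterization.

THEOREM 1. *A solution is realizable if and only if it is anchored. Every anchored solution is realized, with no filtering, by weights of size at most $2^{\frac12\log^2n+O(\log n)}$.*

It follows that the best attainable $\mathrm F_1$, minimized over all targets, has infimum exactly $2/3$. Any $y$ becomes anchored if, for each child $(s',e')$ of each $(s,e)$, we add $(s,e')$. This at most doubles its size, so $\mathrm F_1\ge2/3$ is attainable. Conversely, take $d$ nested phrases with distinct marks. An anchored solution containing $j$ of them needs at least $j-1$ other phrases, so $\mathrm F_1\le 2j/(d+2j-1)\le 2d/(3d-1)$.

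### 3.3. Trees without Long Runs

The bound improves when no mark belongs to more than $m$ phrases, for a small $m$. In that case any $m$ consecutive steps of a path include both directions. Let $\operatorname{fan}(z)$ be the number of inner marks adjacent in $z$ to an outer mark.

LEMMA 6. *Suppose that each mark of $T$ is in at most $m$ phrases, and each path contains at most $k$ phrases with two children. Then $T$ has a cost with $\|h\|\le n\,(2^km\log 2n)^{O(k+1)}$.*

*Proof.* Put $\beta_k=64m^29^k$ and $\Gamma=1+2\log 2n$. We use induction on $k$, and also prove that

$$\operatorname{fan}(z)^2\le\beta_k\big(1+h(z)-h(T)\big)\quad\text{for every spanning }z.\tag{2}$$

Let $U$ be the path from the root to the first phrase $p_\ell=(s_a,e_b)$ that has zero or two children. Use increments

$$d_r=1+\log\frac{r\ell}{\ell+1-r}\in[1,\Gamma].$$

Consecutive increments differ by at least $\log(1+1/r)\ge\eta$. For a shuffle $\pi$, write $E(\pi)=g(\pi)-g(U)$.

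*Long runs are expensive.* If $\pi$ begins or ends with $\rho$ steps of equal direction, then

$$\rho^2\le16m^2\,(1+E(\pi)).\tag{3}$$

To see this we may assume $\rho\ge4m$ and, by symmetry, that $\pi$ begins with $\rho$ steps $\mathsf R$. At least $\rho/2$ of them have index at least $\rho/2$ in $U$. At least $\lfloor\rho/4m\rfloor\ge\rho/8m$ steps $\mathsf L$ have index at most $\rho/4$. Each such pair is inverted in $\pi$ and contributes at least $1$ to (1). Hence $E(\pi)\ge\rho^2/16m$.

If $p_\ell$ is a leaf, take $h=g$. The fan of a shuffle is the length of its first run, so (3) gives (2).

Otherwise $Q$ consists of the two children of $p_\ell$, and the induction hypothesis applies to both trees $T_q^+$ with $k-1$. Call the marks of $\bigcup N_q$ *central*. Let $g$ be $g(s_a)$ on central starts and $g(e_b)$ on central ends. Fix a spanning $z$, and put $\Phi=\sum_q\operatorname{fan}(z_q)$. At most $\Phi$ central marks are adjacent to $V(U)$. By (2) and Lemma 4,

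$$\Phi^2\le4\beta_{k-1}(1+D).\tag{4}$$

*Comparison with a shuffle.* By Lemma 1, $z$ contains $p_0$. Let $(s_i,e_j)$ be the innermost phrase of $z_U$. All phrases touching central marks lie within it. Since $z$ is connected, $z_U$ is a shuffle of the first $i$ steps $\mathsf R$ and the first $j$ steps $\mathsf L$, and $t=(a-i)+(b-j)$. Extend $z_U$ to a shuffle $\pi$ by appending the missing steps as two blocks, the longer one last, and let $E=E(\pi)$. By (3),

$$t^2\le64m^2(1+E).\tag{5}$$

Define the *saving* of a phrase $p$ as $g(p_\ell)-g(p)\ge0$. The phrases of $T\setminus U$ save nothing. Root $z$ at $s_0$, and assign each phrase to its mark farther from $s_0$. The phrases outside $z_U$ are of two kinds:

- A phrase assigned to $s_r$ with $r>i$ has a central end. It saves $g(s_a)-g(s_r)$, which is no more than the phrase of $\pi$ that introduces $s_r$. The same holds for $e_r$ with $r>j$.
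- A phrase assigned to a central mark saves nothing if both its marks are central. Otherwise it saves at most $\Gamma t$, and there are at most $\Phi$ such phrases.

Since $|z|=|T|$, we obtain $g(z)-g(T)\ge E-\Gamma t\Phi$.

*Choice of $\Lambda$.* If $t\ge1$ then $D\ge1$. In that case (4), (5) and the arithmetic-geometric mean inequality give

$$\Gamma t\Phi\le\tfrac12(1+E)+128\,\Gamma^2m^2\beta_{k-1}(1+D)\le\tfrac12E+257\,\Gamma^2m^2\beta_{k-1}D.$$

The final bound also holds if $t=0$. With $\Lambda=258\,\Gamma^2m^2\beta_{k-1}$, the function $h=g+\Lambda H$ therefore satisfies $h(z)-h(T)\ge E/2+D$. By Lemma 4 it is a cost.

Next, $\operatorname{fan}(z)\le\operatorname{fan}(\pi)+\Phi$. So (3) and (4) give

$$\operatorname{fan}(z)^2\le32m^2(1+E)+8\beta_{k-1}(1+D)\le\beta_k(1+E/2+D),$$

which proves (2). The size bound follows from $\|h\|\le2n\Gamma+\Lambda\max_q\|h_q\|$. □

LEMMA 7. *If each mark of a tree $T$ is in $O(\log n)$ phrases, then $W(T)\le n^{O(\log n/\log\log n)}$.*

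*Proof.* Put $k=\lceil(\log n)^{1/3}\rceil$. Let $U$ consist of the root and all $v$ with $|T_v|>(|T|-1)/k$. It has at most $k$ leaves, so Lemma 6 gives it a cost $g$ with $\|g\|\le n^{O(1)}$.

Extend $g$ by zero and take $\Lambda=(g(T)+1)/\eta=n^{O(1)}$. If $D>0$, then $h(z)-h(T)\ge\Lambda\eta-g(T)=1$, so Lemma 4 applies. Each $T_q^+$ has at most a fraction $1/k$ of the inner marks of $T$. The recursion thus has $O(\log n/\log k)$ levels, each contributing a factor $n^{O(1)}$. Now apply Lemma 3. □

## 4. Lower Bounds on the Weights

### 4.1. Exchange Inequalities

Fix a realization $\sigma$ of a tree $y$. All drops are at most $2\|\sigma\|$ in absolute value. For a set $X$ of steps, write $\Delta(X)$ for the sum of their drops.

Let $U\subseteq y$ be connected under the parent relation. Any other phrase of $y$ has a mark outside $V(U)$, and it either contains all of $U$ or has no mark of $U$ strictly inside it. We may therefore replace $U$ by any other solution $z$ on $V(U)$, and the result passes the filter. Hence $\sigma(U)\ge\sigma(z)+1$.

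All replacements below preserve the number of phrases. So the lower bounds also hold for a decoder restricted to full binary parses.

LEMMA 8. *Suppose that, on a path, a block $X$ of steps in one direction is immediately followed by a block $Y$ in the other. Then $|X|\Delta(Y)\ge|Y|\Delta(X)+1$. In particular, the mean drops of successive runs increase.*

*Proof.* Exchange the blocks and apply (1). □

LEMMA 9. *Let $c$ be an $\mathsf R$ step of a path, and suppose that $c$ has a sibling $A$. Let $X$ be the $\mathsf R$ steps before $c$, and $Y$ the $\mathsf L$ steps after $c$. Let $I$ be the set of pairs $(u,v)$ in which $u$ is an $\mathsf R$ step, $v$ is a later $\mathsf L$ step, and both come before $c$ or both come after it. Then*

$$|X|\Delta_A+\Delta(Y)+\sum_{(u,v)\in I}(\Delta_v-\Delta_u)\ \ge\ |Y|\big(\Delta(X)+\Delta_c\big)+\Delta(X).$$

*Proof.* On each side of $c$, shuffle the $\mathsf L$ steps to the front. By (1), this lowers the score by the sum over $I$.

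Put $j=|X|$ and $i=|Y|$. The solution now contains the phrases

$$(s_0,e_0),\dots,(s_j,e_0),\qquad A=(s_j,f),\qquad c=(s',e_0),\ (s',e_1),\dots,(s',e_i),$$

where $s_0<\dots<s_j<f<s'<e_i<\dots<e_0$.

Replace $(s_1,e_0),\dots,(s_j,e_0)$ by $(s_0,f),\dots,(s_{j-1},f)$. This lowers the score by $j\Delta_A-\Delta(X)$. Then replace $(s',e_0),\dots,(s',e_{i-1})$ by $(s_0,e_1),\dots,(s_0,e_i)$. This lowers it by $\Delta(Y)-i(\Delta(X)+\Delta_c)$. The result has no crossings, so the total decrease is nonnegative. □

Lemma 9 will magnify positive drops. To obtain a positive drop in the first place, we use the following configuration. A *damper* consists of eight consecutive steps with directions

$$\mathsf{R\,L\,R\,L\,R\,R\,L\,R},$$

where the fourth step has a sibling $C$, and $C$ has a left child $B$. We call $B$ the *outlet*.

LEMMA 10. *If a path contains $K\ge2$ disjoint dampers, then some outlet has drop at least $1$, or $2\|\sigma\|\ge(4/3)^K$.*

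*Proof.* In one damper, write steps 2 to 7 as

$$(s_0,e_0),\ (s_1,e_0),\ (s_1,f),\ (r_1,f),\ (r_2,f),\ (r_2,f'),$$

with drops $x_2,\dots,x_7$. Write $C=(s_2,e_0)$ and $B=(s_2,e_1)$. Replacing $(s_1,f),(r_1,f),C$ by $(r_1,e_0),(r_2,e_0),(r_2,e_1)$ creates no crossing, so

$$2(x_5+x_6)-2x_4-\Delta_C+\Delta_B\ge1.$$

Lemma 8 gives

$$x_3\ge x_2+1,\qquad x_4\ge x_3+1,\qquad x_3+\Delta_C\ge2x_2+1,$$
$$2x_7\ge x_5+x_6+1,\qquad 2\Delta_B\ge x_3+\Delta_C+1.$$

Consequently $\Delta_B\ge x_2+1$, and

$$4x_7+\Delta_B\ge3+\Delta_C+2x_4\ge5+\Delta_C+2x_3\ge3x_2+7.$$

Suppose that all outlets have drop below $1$, and let $\xi_i$ be the value of $x_2$ in the $i$-th damper. Then $\xi_K<0$. Steps 2 and 7 are runs by themselves, so by Lemma 8 the value $\xi_{i+1}$ exceeds $x_7$ in damper $i$. Hence $\xi_{i+1}\ge(3\xi_i+6)/4$, that is, $6-\xi_i\ge\frac43(6-\xi_{i+1})$. It follows that $-\xi_1>6\big((4/3)^{K-1}-1\big)\ge(4/3)^K$. □

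### 4.2. The Worst Case

THEOREM 2. *The largest weight of an anchored solution on $n$ words is*

$$2^{\frac12\log^2n\,\pm\,O(\log n\log\log n)}.$$

*The same holds for the largest weight of a full binary parse.*

*Proof.* Theorem 1 gives the upper bound.

Below a left child $v$, attach $k$ steps $\mathsf R$ (the set $X$), one more $\mathsf R$ step $c$, then $k$ steps $\mathsf L$ (the set $Y$), and a final $\mathsf R$ step $A'$. Give $c$ a sibling $A$. Lemma 8 yields

$$\Delta(X)\ge k\Delta_v,\qquad \Delta(X)+\Delta_c\ge(k+1)\Delta_v,\qquad \Delta(Y)\le k\Delta_{A'}.$$

Apply Lemma 9 to the path with steps $X,c,Y$, for which $I$ is empty. It gives

$$\Delta_A+\Delta_{A'}\ge(k+2)\Delta_v.$$

The mirror image works below a right child.

An *amplifier of order $d$* is this configuration with $k=2^d$, with amplifiers of order $d-1$ below both $A$ and $A'$. Order $0$ is empty. It has at most $(2d+3)2^d$ phrases. If $\Delta_v\ge1$, then choosing the larger drop at each level leads to a drop of at least $\prod_{i=1}^d2^{i-1}=2^{d(d-1)/2}$.

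Now take a path of $2d^2$ dampers, with an amplifier of order $d$ below each outlet. By Lemma 10, any tree containing this shape has $2W\ge2^{d(d-1)/2}$. The shape has $O(d^32^d)$ phrases, and every binary tree shape with fewer than $n$ nodes occurs at the top of a full binary parse of $n$ words. So we can take $d=\log n-3\log\log n-O(1)$. □

### 4.3. Random Parses

In a uniformly random full binary parse, the phrases of two or more words form a uniform binary tree with $n-1$ nodes. Such a tree has no long runs, so the amplifiers above do not occur. We will instead apply Lemma 9 at many places along one path.

Let $n$ be large. For $\sqrt n\le N\le n$, put

$$\nu=\log n,\qquad K=\lceil\nu^3\rceil,\qquad w=\lfloor\sqrt N/\nu^5\rfloor,\qquad M=N/\nu^{14}.$$

In a uniform binary tree with $N$ nodes, walk down from the root, always entering the larger subtree and breaking ties with a fair coin. The subtree not entered is the *side tree* of the step. Divide the first $Kw$ steps into $K$ blocks of length $w$.

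LEMMA 11. *Fix one of the eight positions of the damper pattern. Fix a property that a uniform tree of any size in $[3M,4M]$ has with probability at least $1/6$. With probability $1-o(1)$, uniformly in $N$, the walk lasts $Kw$ steps and these steps satisfy:*

1. *No run is longer than $\nu^2$, and each third of each block has at least $w/8$ steps of each direction.*
2. *The middle third of each block contains the pattern $\mathsf{RLRLRRLR}$, with a side tree at the fixed position that has the property.*

*Proof.* By symmetry, the directions are fair coins independent of the sizes. Given their sizes, the two subtrees of a node are independent and uniform. The Catalan numbers satisfy $C_j=\Theta(4^j(j+1)^{-3/2})$. So from a subtree of size $r$, the side tree has size $j\le(r-1)/2$ with probability

$$\Theta(C_jC_{r-1-j}/C_r)=\Theta\big((j+1)^{-3/2}\big).$$

Each step thus discards $O(\sqrt N)$ nodes in expectation, and $Kw$ steps discard $O(N/\nu^2)$. By Markov's inequality, the current size stays at least $N/2$ with probability $1-o(1)$. Part 1 follows from Chernoff and union bounds.

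Split each middle third into $\Omega(w)$ groups of eight steps. If a group starts at size at least $N/2$, the size remains $\Omega(N)$ throughout the group. Conditionally on the past, the group then satisfies part 2 with probability $\Omega(M^{-1/2})$. So the probability that a block fails while the size stays at least $N/2$ is $\exp(-\Omega(w/\sqrt M))=\exp(-\Omega(\nu^2))$. A union bound over the blocks finishes the proof. □

Call a binary tree shape *$\alpha$-amplifying* if the following holds. Whenever the shape occurs rooted at a left child $v$, in a realization with $2\|\sigma\|<2^{\nu^2}$ and $\Delta_v\ge1$, one of its phrases has drop at least $\alpha\Delta_v$.

LEMMA 12. *Let $r\ge0$ be an integer and $\sqrt n\,\nu^{14r}\le N\le n$. A uniform tree with $N$ nodes is $n^{r/5}$-amplifying with probability at least $1/3$.*

*Proof.* The case $r=0$ is trivial. For $r\ge1$, induction lets us apply Lemma 11 to the third position and to the property of being $n^{(r-1)/5}$-amplifying. With probability $1/2-o(1)\ge1/3$, its conclusions hold and the first step is $\mathsf R$. We show that the tree is then amplifying.

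Prepend the step $v$ to the walk. It is a run by itself, so by Lemma 8 all later runs have mean drop above $\Delta_v\ge1$.

In each block, consider the path formed by the runs entirely contained in it. Let $\lambda\le\lambda'$ be the mean drops of its first and last runs. If $\lambda'>1.005\lambda$ in every block, some drop exceeds $1.005^K>2^{\nu^2}$, which is excluded. So fix a block with $\lambda'\le1.005\lambda$.

Let $c$ be the third step of the pattern in this block. It is an $\mathsf R$ step that is a run by itself, and its sibling $A$ roots an amplifying tree. Apply Lemma 9. The sets $X$ and $Y$ are unions of runs, and $|X|,|Y|\ge w/8-\nu^2\ge w/10$. The set $I$ is a union of products of two runs. Therefore

$$\Delta(X)\ge|X|\lambda,\quad\Delta_c\ge\lambda,\quad\Delta(Y)\le|Y|\lambda',\quad\sum_{(u,u')\in I}(\Delta_{u'}-\Delta_u)\le|I|(\lambda'-\lambda).$$

Since $|I|+|Y|\le w^2$, we obtain

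$$|X|\Delta_A\ge|X||Y|\lambda-w^2(\lambda'-\lambda)\ge\tfrac12|X||Y|\lambda.$$

Thus $\Delta_A\ge w\lambda/20\ge n^{1/5}\Delta_v$, and the tree rooted at $A$ supplies the remaining factor $n^{(r-1)/5}$. □

Combining Lemmas 7, 10, 11 and 12 gives the typical weight.

THEOREM 3. *With probability $1-o(1)$, a uniformly random full binary parse $y$ of $n$ words has*

$$W(y)=n^{\Theta(\log n/\log\log n)}.$$

*Proof.* For the lower bound take $N=n-1$, and let $r=\Theta(\nu/\log\nu)$ be the largest integer with $\sqrt n\,\nu^{14r}\le M$. A uniform tree of size in $[3M,4M]$ has a left subtree of size at least $M$ with probability at least $1/2$. By Lemma 12, its left subtree is therefore $n^{r/5}$-amplifying with probability at least $1/6$.

Apply Lemma 11 to this property and the fourth position. With probability $1-o(1)$ we get $K$ disjoint dampers on one path, each with an amplifying tree rooted at its outlet. Suppose that $2\|\sigma\|<2^{\nu^2}$. Since $(4/3)^K>2^{\nu^2}$, Lemma 10 gives an outlet with drop at least $1$, and so $2\|\sigma\|\ge n^{r/5}$. Thus $2W(y)\ge\min(2^{\nu^2},n^{r/5})$.

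For the upper bound, encode the parse in preorder, writing $0$ for a one-word phrase and $1$ for any other. These codes form a fraction $\Omega(n^{-3/2})$ of the binary strings of length $2n-1$. So the code has $\lceil3\log n\rceil$ consecutive ones with probability $O(n^{-1/2})$. Phrases sharing a start are consecutive in preorder, and ends are symmetric. Hence, with probability $1-o(1)$, every mark is in $O(\log n)$ phrases, and Lemma 7 applies. □

## 5. Consequences for Learning

### 5.1. Mistakes of the FR-Perceptron

The FR-Perceptron of Carreras et al. starts from zero vectors, and accepts a mark when its filter value is positive. After a mistake, the filter promotes the rejected marks of $y$ and demotes the predicted marks outside $V(y)$. The ranker adds the features of the missed phrases that were candidates, and subtracts those of the wrongly predicted phrases.

Give each mark its own indicator feature, so that the learner is free to memorize. Train repeatedly on one sentence with a nonempty anchored solution $y$, resolving ties against $y$.

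THEOREM 4. *The number of mistakes lies between $W(y)^2/(64n^2)$ and $1+128n^3W(y)^2$. It is therefore $n^{(1+o(1))\log n}$ in the worst case, and $n^{\Theta(\log n/\log\log n)}$ for almost all full binary parses.*

*Proof.* In the first round every mark is rejected, and only the filter is updated. From then on it accepts exactly $V(y)$ and never changes. The ranker then follows the perceptron of Collins (2002), with updates of Euclidean norm at most $R=8n$.

Collins' theorem bounds the number of these updates by $R^2\|\mathbf w^*\|_2^2$, for any $\mathbf w^*$ that separates with margin $1$. Here we can take $\|\mathbf w^*\|_2^2\le2nW(y)^2$.

Conversely, each update has nonpositive inner product with the current vector, so $\|\mathbf w\|_2^2\le jR^2$ after $j$ updates. The final vector is integral and makes $y$ the unique optimum, so it realizes $y$. Hence $jR^2\ge W(y)^2$. □

Other boundary features cannot improve the margin by more than a polynomial factor. Let $\phi(s,e)=\mathbf u_s+\mathbf u_e$ in any dimension. Suppose that a unit vector separates $y$ with margin $\delta$, and that $R$ bounds the distance between the feature sums of $y$ and of any competitor. After dividing by $\delta$, each phrase of $y$ has score in $[1,R/\delta]$, since it can be deleted. In each tree of $y$, shift starts and ends by opposite constants so that one mark has value zero. All values are then at most $2nR/\delta$ in absolute value, and Lemma 3 gives $R/\delta=\Omega(W(y)/n^2)$.

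### 5.2. Adding the Squared Length

A kernel of degree two on features that include the length supplies the squared length. This one coordinate removes both obstacles. In this subsection we index phrases by their words $i\le j$.

We use a result of Ceballos, Padrol and Sarmiento (2019, Corollary 2.5, Proposition 2.6 and Lemma 2.7), on a triangulation that goes back to Gelfand, Graev and Postnikov (1997). In our terms it states that, for every full binary parse $z$, there are real numbers $a_i,b_j$ such that

$$f(i,j)=a_i+b_j+(j-i)^2$$

is zero on the phrases of $z$ and negative on all other phrases.

THEOREM 5. *For every solution $y$, anchored or not, there is a score $a'_i+b'_j+\kappa(j-i)^2$ with coefficients $O(n^4)$ that equals $1$ on $y$ and is at most $-1$ elsewhere.*

*Proof.* Extend $y$ to a full binary parse $z$, and take $f$ as above with $a_1=0$. Since $z$ connects all marks, the equations $f=0$ force the $a_i$ and $b_j$ to be integers of size at most $2n^3$. So $f\le-1$ outside $z$.

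Since $z$ is acyclic, there is a function $\theta$ on marks, with $\|\theta\|\le2n$, whose phrase values are $1$ on $y$ and $-1$ on $z\setminus y$. Take the score $(4n+1)f+\theta$. □

With this feature added, the upper bound argument of Theorem 4 gives $n^{O(1)}$ mistakes for every solution.

### 5.3. Comparison to Related Works

Outputs that no input can make optimal have been studied for low-rank softmax layers by Demeter, Kimmel and Downey (2020) and by Grivas, Bogoychev and Lopez (2022). Theorem 1 identifies them exactly for start-end scores. Theorem 2 is an analogue, for parse trees, of the classical question about the weights of threshold functions, where the worst case is $2^{\Theta(n\log n)}$ (Håstad, 1994).

The closest optimization problem is the triangulation of a polygon with weighted vertices (Hu & Shing, 1982), whose additive version is treated by Le and Gusfield (2021). Those works find the optimal tree for given weights, while we bound the weights needed for a given tree.

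Two of our tools are borrowed. Equation (1) is the interchange argument of scheduling theory (Smith, 1956). Lemma 5 uses the heavy paths of Sleator and Tarjan (1983), which Demaine and Schulz (2017) used to obtain polynomial coordinates for stacked polytopes. In the present problem they give a quasi-polynomial bound, and Theorem 2 shows that its exponent is asymptotically optimal.

## 6. Conclusions

A ranker that adds a start score to an end score has two limitations, and a start-end filter removes neither. It cannot output a phrase that lies strictly inside its parent. It can output every binary parse, but almost all of them require a superpolynomially small margin. A single quadratic feature overcomes both.

The analysis has a restricted scope. It assumes one phrase type, and it leaves out the internal-pattern and solution-dependent features of Carreras et al. It therefore identifies an obstruction for linear kernels without fully explaining their experiments. The weight bounds are also asymptotic, although Lemma 2 already applies to three words. We leave open the extension to several phrase types, and whether the exponent in Theorem 3 has a limiting constant.
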